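# A SHORT PROOF OF HALL'S THEOREM ON THE RATE OF CONVERGENCE OF THE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

For a random sample $X_1,\dots,X_n$ from a distribution with mean 0 and variance 1, Hall (1988) found the leading term in the difference between the bootstrap distribution of the standardized mean and the normal distribution. After a continuity correction in the lattice case, this difference almost surely has the exact order $n^{-3/2}|\sum_j X_j^3|+n^{-2}\sum_j X_j^4$, apart from terms that are $o(n^{-1/2})$. We give a short proof under the same assumptions. A single estimate of a Fourier integral, obtained from Fatou's lemma and Taylor's formula for $z^n$, serves for both lattice and nonlattice distributions. The continuity correction needs no Fourier analysis of its own. We also recover Hall's sharper remainder for distributions that are lattice or satisfy Cramér's condition.

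*AMS subject classifications.* Primary 60F05; secondary 60G50, 62G09.

*Key words and phrases.* Bootstrap, continuity correction, Edgeworth expansion, lattice distribution, leading term, rate of convergence.

## 1. Introduction

When third moments are finite, the bootstrap reproduces the skewness term in the Edgeworth expansion of a sample mean [Singh (1981)]. Hall (1988) determined its behaviour when only the variance is known to be finite. He deduced that for many distributions with infinite third moment it does not improve on the normal approximation. His conclusions rest on one expansion, and our purpose is to prove that expansion simply.

Throughout, $X,X_1,X_2,\dots$ are independent and identically distributed, with $E(X)=0$, $E(X^2)=1$ and characteristic function $\alpha$. No higher moment is assumed. Let $\bar X$ and $\hat\sigma^2=n^{-1}\sum_j(X_j-\bar X)^2$ be the mean and variance of the sample $\mathscr X=\{X_1,\dots,X_n\}$. Let $\bar X^*$ be the mean of $n$ draws with replacement from $\mathscr X$, and put

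$$
S^*=n^{1/2}(\bar X^*-\bar X)/\hat\sigma,\qquad F_n^*(x)=P(S^*\le x\mid\mathscr X).
$$

These are well defined for all large $n$, almost surely. The standard normal distribution function and density are $\Phi$ and $\phi$.

The proof rests on three observations. First, on any compact interval where $|\alpha|<1$ except at the origin, the empirical characteristic function eventually lies under a fixed Gaussian curve. This follows from weak convergence and Fatou's lemma. Second, the leading term is essentially the linear term in the Taylor expansion of $z^n$. That expansion is valid throughout the unit disc, so small and intermediate frequencies can be treated together. Third, in the lattice case $F_n^*$ is determined by its values midway between lattice points, and these values are given exactly by an integral over one period. The continuity correction appears only at the end, when we move from a midpoint to a general point.

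Section 2 states the results, Section 3 relates the argument to earlier work, and Section 4 contains the proofs.

## 2. The expansion and its order of magnitude

Write

$$
u_j=n^{-1/2}X_j,\qquad v_j=n^{-1/2}(X_j-\bar X)/\hat\sigma,
$$

$$
H(x,u)=\Phi(x-u)-\Phi(x)+u\phi(x)-\tfrac12u^2\phi'(x).
$$

The two versions of Hall's leading term are

$$
\hat L_n(x)=\sum_{j=1}^nH(x,u_j),\qquad \tilde L_n(x)=\sum_{j=1}^nH(x,v_j).
$$

Put $A=\sum_ju_j^3$, $B=\sum_ju_j^4$ and

$$
\hat\delta_n=|A|+B=n^{-3/2}\Big|\sum_{j=1}^nX_j^3\Big|+n^{-2}\sum_{j=1}^nX_j^4 .
$$

Define $\tilde A$, $\tilde B$ and $\tilde\delta_n$ in the same way from the $v_j$. The first two theorems below are those of Hall (1988), with the same numbers.

**THEOREM 2.1.** (i) *For an absolute constant $C_2$ and every sample, $\sup_x|\hat L_n(x)|\le C_2\hat\delta_n$.*

(ii) *Suppose $E(X)=0$ and $E(X^2)=1$. Let $x_1\in\{-1,1\}$ and $x_2\notin\{-1,1\}$. There is a constant $C_1>0$, depending only on $x_2$, such that almost surely, for all large $n$,*

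$$
\max\{|\hat L_n(x_1)|,|\hat L_n(x_2)|\}\ge C_1\hat\delta_n .
$$

If $X$ is lattice with maximal span $b$, the continuity correction is

$$
\hat R_n(x)=hR(x/h)\phi(x),\qquad\text{where}\quad h=b/(n^{1/2}\hat\sigma),\quad R(y)=\lfloor y\rfloor-y+\tfrac12 .
$$

If $X$ is nonlattice, set $\hat R_n=0$. Let

$$
\hat\Delta_n=\sup_x|F_n^*(x)-\Phi(x)-\hat L_n(x)-\hat R_n(x)|,
$$

and let $\tilde\Delta_n$ be the same quantity with $\tilde L_n$ in place of $\hat L_n$. The main theorem is the following.

**THEOREM 2.2.** *Suppose $E(X)=0$ and $E(X^2)=1$. Then $\hat\Delta_n=o(\hat\delta_n+n^{-1/2})$ almost surely.*

Together, the two theorems show that $\sup|F_n^*-\Phi-\hat R_n|$ has exact order $\hat\delta_n$, apart from terms that are $o(n^{-1/2})$. Hall also proved a refinement for lattice distributions, and remarked that it holds under Cramér's condition. We include both cases.

**THEOREM 2.3.** *Suppose $E(X)=0$ and $E(X^2)=1$, and that either $X$ is lattice or $\limsup_{|s|\to\infty}|\alpha(s)|<1$. Then $\tilde\Delta_n=O(\hat\delta_n^2+n^{-1})$ almost surely.*

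## 3. Comparison with earlier arguments

The only earlier proof of Theorem 2.2 that we know is Hall's. From it we keep the functions $\hat L_n$ and $\tilde L_n$, the plan of treating $\tilde L_n$ first, and the use of a smoothing inequality in the nonlattice case. The simplifications are these.

1. Hall expands the logarithm of the empirical characteristic function near the origin. This requires a truncation lemma to choose the neighbourhood, and separate arguments outside it, including a random sequence of cutoffs in the nonlattice case. Lemma 4.1 below covers the whole range at once.

2. In the lattice case he writes the transform of $\hat R_n$ as an infinite sum of Gaussians and integrates up to frequency $n$. That range contains on the order of $n^{1/2}$ points at which the characteristic function of $S^*$ has modulus 1. For the resulting estimates he refers to Singh (1981) and Hall (1982). We stop before the first such point and never transform $\hat R_n$.

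3. To handle centring and scaling he uses the law of the iterated logarithm and a three-part comparison of Taylor remainders. We use one further term of the Taylor series, an identity for $\tilde A$ and Minkowski's inequality for $\tilde B$. The same Taylor expansion gives Theorem 2.1(ii).

Several of our devices have earlier sources. Expanding a convolution power about the normal law goes back to Bergström (1951). Evaluation of lattice expansions at midpoints appears in Feller [(1971), Section XVI.4] and Kolassa and McCullagh (1990). Lemma 4.2(ii) is a variant of the inequality of Tsaregradskii (1958), which compares two lattice laws. The inversion formula behind it is classical. Buhler, Gamst, Graham and Hales (2018) use that formula for a fixed bounded lattice variable, together with a quadratic bound on the characteristic function over a period; they then split the integral and take logarithms.

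He and Cheng (2026) treat lattice and nonlattice triangular arrays together by adding uniform noise. Their expansion assumes convergence of third absolute moments, and so does not give Theorem 2.2.

## 4. Proofs

We begin with the main theorem. Fix a realization for which

$$
\bar X\to0,\qquad m_n:=n^{-1}\sum_{j=1}^nX_j^2\to1,
$$

the empirical distribution converges weakly to the law of $X$, and, in the lattice case, every $X_j$ lies on the lattice. Almost every realization has these properties, by the strong law and the Glivenko–Cantelli theorem. From now on $n$ is large. Constants may depend on the realization and on the parameter $\lambda$ below, but not on $n$, $x$ or $t$.

We have $\hat\sigma\to1$ and $X_n^2/n=m_n-(1-n^{-1})m_{n-1}\to0$. Since $\sum_ju_j^2=m_n$ and $\sum_jv_j^2=1$, it follows that

$$
\max_{j\le n}|u_j|\to0,\qquad\max_{j\le n}|v_j|\to0,\qquad\tilde\delta_n\to0. \tag{4.1}
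$$

**PROOF OF THEOREM 2.2.** Let $Y_n$ be drawn uniformly from the list $n^{1/2}v_1,\dots,n^{1/2}v_n$, and let $\hat\alpha_n$ be its characteristic function. Then $Y_n\to X$ in distribution, and $F_n^*$ has characteristic function $f_n(t)=\hat\alpha_n(t/n^{1/2})^n$.

Put $G_n=\Phi+\tilde L_n$. Since $\sum_jv_j=0$ and $\sum_jv_j^2=1$,

$$
g_n(t):=\int e^{itx}G_n'(x)\,dx=\{1+l_n(t)\}e^{-t^2/2},
$$

where

$$
l_n(t)=\sum_{j=1}^n\big(e^{itv_j}-1-itv_j+\tfrac12t^2v_j^2\big)=n\{\hat\alpha_n(t/n^{1/2})-1\}+\tfrac12t^2 .
$$

Taylor's formula for the exponential gives

$$
|l_n(t)|\le\tfrac16|\tilde A|\,|t|^3+\tfrac1{24}\tilde Bt^4\le\tilde\delta_n(|t|^3+t^4). \tag{4.2}
$$

From this and Fourier inversion,

$$
\int|tg_n(t)|\,dt=O(1),\qquad\sup|G_n''|=O(1),\qquad\sup|G_n'-\phi|=O(\tilde\delta_n). \tag{4.3}
$$

The one estimate we need concerns

$$
J_n(T)=\int_{-T}^T|f_n(t)-g_n(t)|\,\frac{dt}{|t|}.
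$$

**LEMMA 4.1.** *If $\lambda>0$ and $|\alpha(s)|<1$ for $0<s\le\lambda$, then $J_n(\lambda n^{1/2})=O(\tilde\delta_n^2+n^{-1})$.*

**PROOF.** We first show that for some $c\in(0,\frac12]$ and all large $n$,

$$
|\hat\alpha_n(s)|^2\le1-2cs^2\le e^{-2cs^2}\qquad(|s|\le\lambda). \tag{4.4}
$$

Let $Z_n$ be the difference of two independent copies of $Y_n$, and define $Z$ similarly from $X$. The function $q(s,y)=s^{-2}(1-\cos sy)$, with $q(0,y)=y^2/2$, is nonnegative and jointly continuous. For $s\ne0$,

$$
Eq(s,Z_n)=s^{-2}\{1-|\hat\alpha_n(s)|^2\}.
$$

If no $c$ works, then along a subsequence there are $s_n\to s\in[0,\lambda]$ with $Eq(s_n,Z_n)\to0$. Since $q(s_n,Z_n)\to q(s,Z)$ in distribution, Fatou's lemma gives $Eq(s,Z)=0$. But $Eq(s,Z)$ equals 1 if $s=0$, and equals $s^{-2}\{1-|\alpha(s)|^2\}>0$ otherwise. This proves (4.4).

Now let $|t|\le\lambda n^{1/2}$, and write

$$
z=\hat\alpha_n(t/n^{1/2}),\qquad w=e^{-t^2/(2n)},\qquad r=e^{-ct^2/n},\qquad l=l_n(t).
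$$

Then $|n(z-w)-l|=n|1-t^2/(2n)-w|\le t^4/(8n)$, and $0\le1-w\le t^2/(2n)$. By (4.4), the segment from $w$ to $z$ lies in the closed disc of radius $r$ about 0. Taylor's formula along that segment gives

$$
|z^n-w^n-nw^{n-1}(z-w)|\le\tfrac12n^2|z-w|^2r^{n-2}.
$$

Since $f_n(t)=z^n$ and $g_n(t)=w^n(1+l)$,

$$
f_n(t)-g_n(t)=\{z^n-w^n-nw^{n-1}(z-w)\}+w^{n-1}\{n(z-w)-l\}+w^{n-1}(1-w)l .
$$

Hence, by (4.2), for large $n$,

$$
\begin{aligned}
|f_n(t)-g_n(t)|&\le r^{n-2}\Big\{\frac12\Big(|l|+\frac{t^4}{8n}\Big)^2+\frac{t^4}{8n}+\frac{t^2|l|}{2n}\Big\}\\
&\le C(\tilde\delta_n^2+n^{-1})(t^4+t^8)e^{-ct^2/2}.
\end{aligned}
$$

Divide by $|t|$ and integrate. $\square$

The next lemma converts this estimate into one for distribution functions. Its hypotheses hold for $F=F_n^*$ and $G=G_n$.

**LEMMA 4.2.** *Let $F$ be a distribution function with mean 0 and characteristic function $f$. Let $G(-\infty)=0$, and let $G'$ be a real Schwartz function whose transform $g(t)=\int e^{itx}G'(x)\,dx$ satisfies $g(0)=1$ and $g'(0)=0$. Put $J(T)=\int_{-T}^T|f(t)-g(t)|\,|t|^{-1}dt$.*

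(i) *For every $T>0$,*

$$
\sup|F-G|\le\frac{J(T)}{\pi}+\frac{24\sup|G'|}{\pi T}.
$$

(ii) *If $F$ is concentrated on $h\mathbb Z$, where $h>0$, then for every $x\in h(\mathbb Z+\frac12)$,*

$$
|F(x)-G(x)|\le\tfrac12J(\pi/h)+h^2\int|tg(t)|\,dt .
$$

**PROOF.** Part (i) is Esseen's smoothing inequality [Feller (1971), Section XVI.3, Lemma 2].

For (ii), put $T=\pi/h$ and $\tau(t)=(2/h)\sin(ht/2)$. The mass of $F$ at $kh$ is $(h/2\pi)\int_{-T}^Te^{-ikht}f(t)\,dt$. Take $y<x$ in $h(\mathbb Z+\frac12)$. Summing the geometric progression over $y<kh<x$ gives

$$
F(x)-F(y)=\frac1{2\pi}\int_{-T}^T\frac{e^{-ity}-e^{-itx}}{i\tau(t)}\,f(t)\,dt,
$$

while ordinary Fourier inversion gives

$$
G(x)-G(y)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{-ity}-e^{-itx}}{it}\,g(t)\,dt .
$$

For $0<|t|\le T$ we have $|\tau(t)|\ge2|t|/\pi$ and $|\tau(t)-t|\le h^2|t|^3/24$. Therefore

$$
\Big|\frac{f(t)}{\tau(t)}-\frac{g(t)}t\Big|\le\frac\pi2\,\frac{|f(t)-g(t)|}{|t|}+h^2|tg(t)| .
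$$

For $|t|>T$ we have $|g(t)/t|\le h^2|tg(t)|$. Subtract the two inversion formulae, use $|e^{-ity}-e^{-itx}|\le2$, and let $y\to-\infty$. $\square$

We now claim that

$$
\tilde\Delta_n=o(\tilde\delta_n+n^{-1/2}). \tag{4.5}
$$

*Nonlattice case.* Here $|\alpha(s)|<1$ for all $s\ne0$, so Lemma 4.1 applies for every $\lambda$. By (4.3), $\sup|G_n'|\le1$ for large $n$. Lemma 4.2(i) with $T=\lambda n^{1/2}$ gives

$$
\tilde\Delta_n\le O(\tilde\delta_n^2+n^{-1})+8\lambda^{-1}n^{-1/2}.
$$

Since $\tilde\delta_n\to0$, we obtain $\limsup\tilde\Delta_n/(\tilde\delta_n+n^{-1/2})\le8/\lambda$. As $\lambda$ is arbitrary, (4.5) follows.

*Lattice case.* Here $|\alpha(s)|<1$ for $0<s<2\pi/b$, and we take $\lambda=3\pi/(2b)$. The difference between the resample total and the sample total is a multiple of $b$. Thus $F_n^*$ is concentrated on $h\mathbb Z$, where $h=b/(n^{1/2}\hat\sigma)$, and $\pi/h\le\lambda n^{1/2}$ for large $n$.

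For any $x$, the point $x'=x+hR(x/h)$ is the midpoint of the interval $[kh,(k+1)h)$ containing $x$. By Lemma 4.2(ii), Lemma 4.1 and (4.3), uniformly in $x$,

$$
F_n^*(x)=F_n^*(x')=G_n(x')+O(\tilde\delta_n^2+n^{-1}).
$$

By (4.3) and $|x'-x|\le h/2$, also uniformly in $x$,

$$
G_n(x')=G_n(x)+hR(x/h)\phi(x)+O(h\tilde\delta_n+h^2).
$$

The middle term on the right is $\hat R_n(x)$. Consequently

$$
\tilde\Delta_n=O(\tilde\delta_n^2+n^{-1}), \tag{4.6}
$$

which implies (4.5).

It remains to pass from the $v_j$ to the $u_j$. Taylor's formula gives $H(x,u)=-\frac16u^3\phi''(x)+\frac1{24}u^4\phi'''(x)+O(|u|^5)$, uniformly in $x$ and $u$. By (4.1), uniformly in $x$,

$$
\hat L_n=-\tfrac16A\phi''+\tfrac1{24}B\phi'''+o(B),\qquad
\tilde L_n=-\tfrac16\tilde A\phi''+\tfrac1{24}\tilde B\phi'''+o(\tilde B). \tag{4.7}
$$

Now $\hat\sigma v_j=u_j-n^{-1/2}\bar X$. Cubing and summing,

$$
\hat\sigma^3\tilde A=A-n^{-1/2}(3m_n\bar X-2\bar X^3)=A+o(n^{-1/2}).
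$$

By Minkowski's inequality, and because $1=(\sum_jv_j^2)^2\le n\tilde B$,

$$
|\hat\sigma\tilde B^{1/4}-B^{1/4}|\le n^{-1/4}|\bar X|\le|\bar X|\,\tilde B^{1/4}.
$$

Thus $\tilde A-A=o(|A|+n^{-1/2})$ and $\tilde B/B\to1$. In view of (4.7),

$$
\sup|\tilde L_n-\hat L_n|=o(\hat\delta_n+n^{-1/2}),\qquad\tilde\delta_n=O(\hat\delta_n+n^{-1/2}). \tag{4.8}
$$

The theorem follows from (4.5) and (4.8). $\square$

**PROOF OF THEOREM 2.1.** For (i), sum the Taylor bound $|H(x,u)+\frac16u^3\phi''(x)|\le\frac1{24}u^4\sup|\phi'''|$ over $u=u_1,\dots,u_n$.

For (ii), recall that $\phi''(x)=(x^2-1)\phi(x)$ and $\phi'''(x)=(3x-x^3)\phi(x)$. Hence $\phi''(x_1)=0$, while $\phi'''(x_1)\ne0$ and $\phi''(x_2)\ne0$. The linear map taking $(A,B)$ to the values of $-\frac16A\phi''+\frac1{24}B\phi'''$ at $x_1$ and $x_2$ is therefore invertible. So one of those values has modulus at least $2C_1(|A|+B)$, where $C_1>0$ depends only on $x_2$ and serves for both choices of $x_1$. The remainder $o(B)$ in (4.7) is eventually at most $C_1B$ in modulus. $\square$

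**PROOF OF THEOREM 2.3.** By (4.8) it suffices to have (4.6), which has already been proved in the lattice case.

Under Cramér's condition $X$ is nonlattice and $\theta:=\sup_{|s|\ge1/2}|\alpha(s)|<1$. Let $\beta_n(s)=n^{-1}\sum_je^{isX_j}$. Hoeffding's inequality, applied to real and imaginary parts, gives

$$
P\{|\beta_n(s)-\alpha(s)|>\varepsilon\}\le4e^{-n\varepsilon^2/8}.
$$

Apply this at the points $s=k/n$ with $|k|\le n^2$, and use the Borel–Cantelli lemma. Since $\beta_n-\alpha$ has Lipschitz constant at most $m_n^{1/2}+1$, we find that $\sup_{|s|\le n}|\beta_n(s)-\alpha(s)|\to0$ almost surely. Hence, for large $n$ and $n^{1/2}\le|t|\le n$,

$$
|f_n(t)|=|\beta_n\{t/(n^{1/2}\hat\sigma)\}|^n\le\{(1+\theta)/2\}^n .
$$

By (4.2), $g_n$ is also exponentially small on this range. So $J_n(n)=J_n(n^{1/2})+O(n^{-1})$. Lemma 4.1 with $\lambda=1$ and Lemma 4.2(i) with $T=n$ now give (4.6). $\square$
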